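\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{float}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{scenario}{Scenario}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}
\newcommand{\guess}{\mathrm{guess}}
\newcommand{\aux}{\mathsf{aux}}
\newcommand{\tg}{\mathsf{t}}

\title{Certifying Generalization:\\ Efficient Bounds Cannot Beat Parameter Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generalization bounds that can be evaluated in polynomial time from the weights of a neural network and its training data. Counting the $p$ parameters gives such a bound, and it needs about $p$ samples. We ask whether an efficient bound can do much better on ordinary, honestly trained ReLU networks of fixed depth with inputs in $\R^d$. We show that
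\begin{enumerate}
\item[(1)] under the learning with errors assumption, on \emph{every} high-entropy data distribution, \emph{every} efficient bound with the usual confidence term is vacuous until the number of samples reaches $p/\mathrm{poly}(d)$, and
\item[(2)] the obstruction is computational: for one hidden layer trained by stochastic gradient descent on data with a linear margin, an inefficient bound succeeds with $\mathrm{poly}(d)$ samples, independently of the width.
\end{enumerate}
The first result covers networks that stay near their Gaussian initialization. It also covers non-degenerate networks trained by any method, once slight noise is added to their weights. It holds even if the bound is shown the whole history of training.
\end{abstract}

\newpage

\section{Introduction}

Neural networks routinely generalize from far fewer samples than they have parameters. A large literature tries to certify this from the trained network itself. One computes a complexity measure, such as a product of norms divided by a margin \cite{BFT17,GRS18}, and proves that every network of small complexity that fits the data has small test error. On wide networks the resulting numbers are usually vacuous, and many of them do not even correlate well with the test error \cite{JNMKB20}. \emph{Have we failed to find the right measure, or is there no measure that can be computed?}

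The known impossibility results are mostly statistical. Nagarajan and Kolter \cite{NK19} construct distributions on which uniform convergence cannot explain the success of gradient descent. Bartlett and Long \cite{BL21} prove a related result for least-norm interpolation. Gastpar, Nachum, Shafer and Weinberger \cite{GNSW24} show that in overparameterized settings no bound is tight for all algorithms and all distributions. These results say that each bound fails somewhere. They leave open that some bound works on the data and the networks that we care about.

Moitra, Mossel and Sandon \cite{MMS21} brought in computation, and asked whether an efficiently computable function of the parameters always controls generalization. Using indistinguishability obfuscation and unique signatures, they showed that a malicious agent can \emph{spoof} generalization: its model fits only the training set, yet it cannot be told apart from a perfect model. Their inputs are lists of signatures, and even their perfect model is an obfuscated program. Thus their theorem does not address either of the following situations.

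\begin{scenario}
A group of hospitals trains a wide network on all existing records of a rare disease. A regulator asks for a guarantee on its accuracy that does not rest on the hospitals' word. The hospitals are honest, and their network is in fact accurate. They hand over the data, the initial weights and every step of gradient descent.
\end{scenario}

\begin{scenario}
A theorist is looking for a new complexity measure. She accepts that it will be useless on contrived networks and contrived data. She asks only that it always be a valid bound, that it be computable in polynomial time, and that it be small for typical wide networks trained on natural images.
\end{scenario}

\noindent We show that for sufficiently wide networks both efforts fail. In particular:

\begin{enumerate}
\item[(1)] Assume that learning with errors (LWE) \cite{Reg09} is hard. Take any data distribution with enough entropy, with any labels. Take a fully connected ReLU network of any fixed depth with $p$ parameters, whose weights retain a little Gaussian noise. Then no efficient bound with the usual confidence term can certify even one percent accuracy from fewer than $p/\mathrm{poly}(d)$ samples. This matches the VC bound up to the factor $\mathrm{poly}(d)$.

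\item[(2)] For one hidden layer, the weights do contain a certificate. An inefficient bound extracts it with a number of samples that does not depend on the width. An efficient bound does equally well if the trainer expands the initial weights from a short seed and publishes the seed.
\end{enumerate}

A malicious agent appears only in our proofs. A valid bound has to be vacuous on the honest network because that network could have come from a spoofer.

The closest work in technique concerns undetectable backdoors. Goldwasser, Kim, Vaikuntanathan and Zamir \cite{GKVZ22} introduced the idea of tampering only with Gaussian random weights, for random feature models with one hidden layer. Bogdanov, Rosen and Vafa \cite{BRV26} plant collisions in a frozen Gaussian first layer of a deep network. These constructions hide a secret perturbation of the input, and they leave the test error essentially unchanged. We have to make a network fail on almost a whole population drawn from an arbitrary distribution. To do so we hide nearly as many independent failures as the network has parameters.

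\subsection{Definitions and Main Results}

The asymptotic parameter is the input dimension $d$. The number $L\ge1$ of hidden layers is constant. The width $W$, the sample size $m$ and a scale parameter $\Lambda\ge d$ are at most polynomial in $d$. \emph{Efficient} means computable by circuits of size polynomial in $d$, and \emph{with high probability} means with probability $1-o(1)$. Inputs and weights are stored with polynomially many bits. As is customary, we treat Gaussian variables as real numbers and suppress the negligible errors due to rounding.

A data distribution $D$ is a distribution on pairs $(x,y)$ with $x\in\R^d$, $1\le\|x\|\le\Lambda$ and $y\in\{\pm1\}$. A network $\theta=(V_1,\dots,V_L,a)$ has $V_1\in\R^{W\times d}$, $V_2,\dots,V_L\in\R^{W\times W}$ and $a\in\R^W$, so it has $p=(d+1)W+(L-1)W^2$ parameters. With $\sigma(t)=\max(t,0)$, it computes
\[
h_0=\hat x=x/\|x\|,\qquad z_\ell=V_\ell h_{\ell-1},\qquad h_\ell=\sqrt{2/W}\,\sigma(z_\ell),\qquad f_\theta(x)=\ip{a}{h_L}.
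\]
In this scaling the standard initialization has independent $\cN(0,1)$ entries. We write $\|\theta\|$ for the largest operator norm of $V_1,\dots,V_L,a$, and $\err_D(\theta)=\Pr_D[yf_\theta(x)\le0]$.

\begin{definition}
A \emph{bound} is a function $B(T,\theta,\aux)$ of a training set, a network and an auxiliary string. It is \emph{$\delta$-valid for $D$} if, with probability at least $1-\delta$ over $T\sim D^m$,
\[
\err_D(\theta)\le B(T,\theta,\aux)\qquad\text{for all $\theta$ and $\aux$.}
\]
It is \emph{$\delta$-valid} if it is $\delta$-valid for every $D$.
\end{definition}

VC bounds and the usual norm and margin bounds have this form. The string $\aux$ lets the trainer help by supplying checkpoints or proofs.

Our only assumption on the data is that it has entropy. Write $\lfloor x\rfloor$ and $\{x\}$ for the coordinatewise integer and fractional parts of $x$.

\begin{definition}
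Let $\guess(D)$ be the largest probability with which any function of $(\{x\},y)$ equals $\lfloor x\rfloor$, for $(x,y)\sim D$. We say that $D$ is \emph{$\epsilon$-spread} if $\guess(D)\le 2^{-d^\epsilon}$.
\end{definition}

For integer data such as pixels, it is enough that no single input has probability above $2^{-d^\epsilon-1}$. The definition also covers Gaussian mixtures and, more generally, data to which standard Gaussian noise has been added. The network sees only $\hat x$, so we are free to choose the unit of length.

Next we describe the honest training procedures that we consider.

\begin{definition}\label{def:trainer}
A \emph{trainer} with noise level $\rho\in[1/\Lambda,1]$ has three stages. First it computes a network $\bar\theta=(\bar V_1,\dots,\bar V_L,\bar a)$ from $T$ by any method, efficient or not. Then it adds independent $\cN(0,\rho^2)$ noise to every weight, obtaining $\theta_0$. Finally it runs an efficient randomized algorithm on $(T,\bar\theta,\theta_0)$, which outputs $(\theta,\aux)$.

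The trainer is \emph{regular on $D$} if the following hold with high probability over $T\sim D^m$, the trainer's randomness and a fresh input $x$ from $D$. Here $h_\ell$ denotes the activations of $\theta_0$ on $x$.
\begin{enumerate}
\item[(R1)] $\|\bar\theta\|\le\Lambda\sqrt W$.
\item[(R2)] $|f_{\theta_0}(x)|\le\Lambda$, and $1/\Lambda\le\|h_\ell\|\le\Lambda$ for all $\ell$.
\item[(R3)] In each hidden layer $\ell$, at least $W/\Lambda$ units $j$ are \emph{undecided}, meaning that $|(\bar V_\ell h_{\ell-1})_j|\le\rho\|h_{\ell-1}\|$.
\item[(R4)] $\|\theta-\theta_0\|\le\Lambda$.
\end{enumerate}
\end{definition}

There are two main examples. In the first, $\bar\theta=0$ and $\rho=1$, so $\theta_0$ is the standard initialization and the last stage is the optimizer. Conditions (R1) and (R3) are then trivial, and (R2) follows from the law of large numbers. What remains is that the optimizer moves the weights by at most $\Lambda$. Gradient descent on wide networks is known to move them by an amount that is essentially independent of $W$; see \cite{ALS19,JT20} and Lemma~\ref{lem:sgd}.

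In the second example, all training happens in the first stage, with any amount of feature learning, and $\theta=\theta_0$ is a slightly noisy copy of the result. Conditions (R1) and (R2) then say that the network is reasonably scaled. Condition (R3) says that a small fraction of its units are near their kinks.

\begin{theorem}\label{thm:main}
Assume LWE. For every $L$ there is a constant $C$ such that the following holds for all constants $\epsilon,\gamma\in(0,1)$ and every $\delta=\delta(d)\in(0,1)$. Suppose that
\begin{equation}\label{eq:size}
p\ \ge\ \Lambda^C\Big(m+\frac{m^2}{\ln(1/\delta)}\Big).
\end{equation}
Let $D$ be any $\epsilon$-spread distribution, and let $(\theta,\aux)$ be the output on $T\sim D^m$ of any trainer that is regular on $D$. Then every efficient $\delta$-valid bound $B$ satisfies
\[
\Pr[B(T,\theta,\aux)\le1-\gamma]\le\delta+o(1).
\]
The same is true if $B$ is $\delta$-valid only for $(\epsilon/2)$-spread distributions.
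\end{theorem}

The bound $B$ may be tailored to $D$ and to the trainer, and $D$ need not be efficiently samplable.

\begin{remark}\label{rem:tight}
A bound with the usual confidence term states, for every $\delta$, that $\err_D(\theta)\le Q(T,\theta)+O(\sqrt{\ln(1/\delta)/m})$. Take $\delta=e^{-m/\ln d}$, so that the last term is $o(1)$. Theorem~\ref{thm:main} shows that if $Q$ is efficient, then $Q\ge1-o(1)$ with high probability whenever $m\le p/\Lambda^{C+1}$. Conversely, the VC dimension is $O(p\ln p)$ \cite{BHLM19}, so counting parameters certifies a vanishing generalization gap once $m\gg p\ln p$. The threshold is therefore $p$, up to a fixed power of $\Lambda$. For a bound that is claimed only at one constant value of $\delta$, we obtain the weaker threshold $\sqrt p$.
\end{remark}

Our second theorem is unconditional. Write $\tau(T,\theta)=\min_{(x,y)\in T}yf_\theta(x)$ for the margin.

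\begin{theorem}\label{thm:upper}
Let $L=1$ and $W\ge d$. In each of the two settings below there is a $\delta$-valid bound whose value is
\[
O\Big(\frac{kd\ln(kd)\ln m+\ln(1/\delta)}{m}\Big),\qquad k=1+\Big(\frac{d\,\|\theta-\theta_0\|}{\tau(T,\theta)}\Big)^2,
\]
for all $T$ and $\theta$ with $\tau(T,\theta)\ge d$ and $\|\theta-\theta_0\|\le\sqrt W$.
\begin{enumerate}
\item The bound sees only $(T,\theta)$ and need not be efficient. The guarantee holds with high probability over a standard Gaussian $\theta_0$.
\item The bound is efficient. The network $\theta_0$ is the output of a fixed efficient generator on a $d$-bit seed, $\|\theta_0\|\le3\sqrt W$, and $\aux$ is the seed.
\end{enumerate}
\end{theorem}

Together the two theorems give a computational-statistical gap for generalization bounds. By \emph{SGD} we mean stochastic gradient descent on both layers with the hinge loss $\max(0,d-yf_\theta(x))$ and step size $1$. It starts from the standard initialization and passes through $T$ until the loss is zero.

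\begin{corollary}\label{cor:gap}
Assume LWE, and let $L=1$ and $\delta=e^{-m/\ln d}$. Let $D$ be $\epsilon$-spread, and suppose that $y\ip{v}{\hat x}\ge1/\mathrm{poly}(d)$ on its support for some unit vector $v$. There is a constant $C'$ such that, whenever $d^{C'}\le m\le p/d^{C'}$, each of the following holds with high probability for the network found by SGD.
\begin{enumerate}
\item Its test error is $o(1)$, and a $\delta$-valid bound that depends only on $(T,\theta)$ certifies this.
\item Any given efficient $\delta$-valid bound exceeds $0.99$, even if $\aux$ lists all the iterates.
\end{enumerate}
\end{corollary}

One example is the uniform distribution on $\{\pm1\}^d$, with $d$ odd, labeled by majority.

\begin{remark}
Theorem~\ref{thm:main} is asymptotic. Our proof gives $C=32L+206$, which we have not optimized and which says nothing about widths used in practice. The theorem does not apply to bounds that take on trust that the initialization was drawn independently of the data. Nor does it apply to bounds on a different predictor, such as a compressed or a stochastic version of the network \cite{AGNZ18,DR17}. It helps to explain why non-vacuous bounds have taken these routes.
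\end{remark}

\subsection{Proof Ideas}

We use quiet planting, a standard way to show that certification is hard \cite{BKW20}. We replace the trainer's Gaussian noise by pseudorandom noise, and we replace $D$ by a distribution $D'$ on which the resulting network is almost always wrong. A valid bound must be close to $1$ in this planted experiment. An efficient bound cannot tell that it is not in the honest one.

To define $D'$, we draw $N$ points from $D$ and hash each one to a short \emph{tag}. Then $D'$ is the mixture of the $N$ conditional distributions of $D$ given these tags. A training set from $D'$ whose points come from distinct components is distributed exactly as a training set from $D$. This event has probability much larger than $\delta$ once $N\gg m^2/\ln(1/\delta)$, which is the source of \eqref{eq:size}. The task is then to make the network fail on the $N-m$ tags that do not occur in the training set.

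The hash is $A\lfloor x\rfloor \bmod q$ for a random matrix $A$. This is a public key of the dual Regev cryptosystem \cite{GPV08}, and the data point is the secret key. We store a ciphertext in the low-order bits of each row $w_j$ of the first layer, much as in the reduction from LWE to continuous LWE \cite{BRST21,GVV22}. The tag of $x$ is then enough to predict $\cos(2\pi K\ip{w_j}{x})$ at a high frequency $K$. Because the ReLU has a kink, its correlation with this cosine decays only polynomially in $K$, a fact also used for hardness of agnostic learning \cite{DKR23}. For each tag we thus obtain a \emph{key}: a vector in $\R^W$ that looks Gaussian but is correlated with $h_1(x)$. With one hidden layer, we use the normalized sum of the keys as the noise on the output weights. This hides about $W$ tags.

A deeper network has about $W^2$ parameters, and reaching that many tags needs a different mechanism. We add one rank-one term per tag to the second layer, and correct the sum so that the layer is exactly Gaussian when the keys are. The rank-one term does not shift the mean of any unit. It correlates the contributions that a unit receives from two halves of the first layer, and so it changes the unit's \emph{variance} on inputs with that tag. We raise the variance of the units that vote for the wrong label and lower it for the others. A relative change of $\mathrm{poly}(\Lambda)/\sqrt W$ swings the vote.

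Finally we pass this signal to the output along one random direction in each later layer. The signal is weak enough that the activations keep their honest distribution up to $o(1)$ in total variation. This is why the trained weights $\bar\theta$, about which we know very little, cannot cancel it.

For Theorem~\ref{thm:upper}, we observe that the random initial function is uniformly small, and that the change made by training is uniformly close to a narrow network. The first of these facts is the one that cannot be checked efficiently.

\section{Proof That Efficient Bounds Are Vacuous}

\subsection{Preliminaries}

Let $[k]=\{1,\dots,k\}$, and let $\varphi$ be the standard Gaussian density. For $J\subseteq[W]$, a superscript $J$ restricts a vector to the coordinates in $J$, or a matrix to the columns in $J$. We write $J'=[W]\setminus J$, and $\hat g=g/\|g\|$ for any vector $g$. Implicit constants may depend on $L$. Since $\Lambda\ge d\to\infty$, a factor of $\Lambda$ absorbs any constant. We use freely that a $W\times k$ standard Gaussian matrix has norm at most $\frac32(\sqrt W+\sqrt k)$ with high probability.

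\begin{definition}
Let $\chi$ be $\cN(0,n)$ rounded to the nearest integer. The \emph{LWE assumption} states the following for all primes $n^2\le q\le\mathrm{poly}(n)$ and all $k\le\mathrm{poly}(n)$. If $A\in\Z_q^{n\times k}$ and $s\in\Z_q^n$ are uniform and $e\sim\chi^k$, then circuits of size $\mathrm{poly}(n)$ distinguish $(A,A^\top s+e)$ from uniform with only negligible advantage.
\end{definition}

This is the standard assumption with polynomial modulus. By \cite{Reg09}, it follows from the worst-case hardness, for quantum circuits, of approximating lattice problems within polynomial factors.

We also use the leftover hash lemma in the following form \cite{DORS08}. Let $F$ be drawn from a universal family of hash functions with range $Y$, independently of a pair $(X,Z)$. If no function of $Z$ equals $X$ with probability above $\eta$, then $(F,F(X),Z)$ is within total variation distance $\frac12\sqrt{|Y|\eta}$ of $(F,U,Z)$, where $U$ is independent and uniform on $Y$.

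The next lemma measures the correlation of a ReLU with a cosine.

\begin{lemma}\label{lem:kink}
For $Z\sim\cN(\mu,1)$ and $\omega\ge1$,
\[
\E[\sigma(Z)\cos(\omega Z)]=-\frac{\varphi(\mu)}{\omega^2}+O\Big(\frac{1+|\mu|}{\omega^4}\Big).
\]
\end{lemma}

\begin{proof}
Let $F(t)=t\varphi(t-\mu)$. Integrating by parts four times gives
\[
\int_0^\infty F(t)\cos(\omega t)\,dt=-\frac{F'(0)}{\omega^2}+\frac{F'''(0)}{\omega^4}+\frac1{\omega^4}\int_0^\infty F''''(t)\cos(\omega t)\,dt.
\]
Here $F'(0)=\varphi(\mu)$, $F'''(0)=3\varphi''(\mu)=O(1)$ and $\int|F''''|=O(1+|\mu|)$.
\end{proof}

We will perturb Gaussian vectors in two ways, and neither changes their distribution by much.

\begin{lemma}\label{lem:tv}
The total variation distance of a random vector $\xi\in\R^W$ from $\cN(0,I)$ is
\begin{enumerate}
\item $O(\sqrt W(\alpha^2+\alpha'))$, if its coordinates are independent and each is an equal mixture of $\cN(0,1+\alpha'+\alpha)$ and $\cN(0,1+\alpha'-\alpha)$, where $0\le\alpha,\alpha'\le1/4$;
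\item $O((1+t)/\sqrt W)$, if it is rotationally invariant and $\|\xi\|^2$ is distributed as $t+\chi^2_{W-1}$, where $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi_s$ be the density of $\cN(0,1+s)$. A Gaussian integral gives $\int\varphi_s\varphi_{s'}/\varphi=(1-ss')^{-1/2}$. Averaging over independent $s,s'\in\{\alpha'\pm\alpha\}$, the chi-square divergence of one coordinate from $\cN(0,1)$ is $(\alpha')^2/2+O((\alpha+\alpha')^4)$. This bounds the relative entropy, which adds over the coordinates. Pinsker's inequality gives the first claim.

For the second claim it is enough to compare squared norms. The density of $\chi^2_{W-1}$ is unimodal with maximum $O(W^{-1/2})$, so a shift by $t$ moves it by $O(t/\sqrt W)$ in total variation. Moreover, $\chi^2_W$ is $\chi^2_{W-1}$ shifted by an independent nonnegative variable of mean $1$.
\end{proof}

\subsection{Our construction}

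Set
\[
\kappa=4L+22,\qquad C=8\kappa+30,\qquad N=\Big\lceil\Lambda\Big(m+\frac{m^2}{\ln(1/\delta)}\Big)\Big\rceil,\qquad M=N-m.
\]
Condition \eqref{eq:size} forces $W\ge d$. Hence $p\le\Lambda W^2$, and $p\le\Lambda^2W$ if $L=1$. Using \eqref{eq:size} again,
\begin{equation}\label{eq:params}
W\ge\Lambda^{4\kappa+14}\qquad\text{and}\qquad M\le\Lambda^{-4\kappa}\,W^{\min(L,2)}.
\end{equation}
Let $n=\lceil d^{\epsilon/2}\rceil$, let $q$ be a prime in $[W^2,2W^2]$, and put $K=\Lambda^2/\rho$ and $\beta=\Lambda^\kappa/W$.

\begin{definition}
Given $A\in\Z_q^{n\times d}$, the \emph{tag} of $(x,y)$ is $(u,r,y)$, where $u=A\lfloor x\rfloor\bmod q$ and $r=\{x\}$.
\end{definition}

Since $q>2\Lambda+2$ is prime, multiplication by a uniform $A$ is a universal hash on the possible values of $\lfloor x\rfloor$. Also $q^n2^{-d^\epsilon}$ is negligible. By the leftover hash lemma and a hybrid argument, we may therefore replace the hashes $u$ of polynomially many independent samples from $D$ by independent uniform vectors. The statistical cost is negligible, even given $A$ and the rest of each tag.

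Algorithm~\ref{alg:keys} produces the first layer together with one key for each tag. Algorithm~\ref{alg:plant} uses the keys to produce the other layers. It takes the place of the trainer's second stage.

\begin{algorithm}[H]
\caption{{\sc Keys}}\label{alg:keys}
{\bf Input:} $A$, the rows $\bar w_1,\dots,\bar w_W$ of $\bar V_1$, and tags $\tg_i=(u_i,r_i,y_i)$ for $i\in[M]$.

{\bf Output:} A matrix $V_1$ with rows $w_1,\dots,w_W$, and keys $c_1,\dots,c_M\in\R^W$.

\smallskip
Do the following independently for each $j\in[W]$.
\begin{enumerate}
\item Draw $s_j\in\Z_q^n$ uniformly, $e_j\sim\chi^d$ and $e'_{1j},\dots,e'_{Mj}\sim\chi$. Working modulo $q$, set
\[
v_j=A^\top s_j+e_j,\qquad b_{ij}=\ip{s_j}{u_i}+e'_{ij}.
\]
\item Draw $w_j\sim\cN(\bar w_j,\rho^2I)$ conditioned on $\lfloor q\{Kw_j\}\rfloor=v_j$.
\item For each $i$, set $\psi_{ij}=b_{ij}/q+K\ip{w_j}{r_i}$. Let the $j$th entry of $c_i$ be a random sign with mean $\cos(2\pi\psi_{ij})$, times the absolute value of a fresh standard Gaussian.
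\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]
\caption{{\sc Plant}}\label{alg:plant}
{\bf Input:} $A$, a network $\bar\theta$, and tags $\tg_1,\dots,\tg_M$.

{\bf Output:} A network $\theta_0=(V_1,\dots,V_L,a)$.
\begin{enumerate}
\item Run {\sc Keys} to get $V_1,c_1,\dots,c_M$.
\item Draw a uniform subset $J\subseteq[W]$, standard Gaussian vectors $g_2,\dots,g_L\in\R^W$ and standard Gaussian matrices $H_2,\dots,H_L\in\R^{W\times W}$.
\item If $L=1$, set $g_1=M^{-1/2}\sum_iy_ic_i$.
\item If $L\ge2$, let $P$ be the $W\times M$ matrix with columns
\[
P_i=-y_iW^{-1/2}\,\mathrm{diag}(\mathrm{sign}(g_2))\,H_2^Jc_i^J.
\]
Reset $P$ to $0$ if $\beta\|P\|>1$. Define $G_2$ by
\[
G_2^J=H_2^J,\qquad G_2^{J'}=\beta\sum_iP_i\,(c_i^{J'})^\top+(I-\beta^2PP^\top)^{1/2}H_2^{J'}.
\]
\item For $3\le\ell\le L$, set $G_\ell=\hat g_\ell\, g_{\ell-1}^\top+(I-\hat g_\ell\hat g_\ell^\top)H_\ell$.
\item Set $V_\ell=\bar V_\ell+\rho G_\ell$ for $2\le\ell\le L$, and $a=\bar a+\rho g_L$.
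\end{enumerate}
\end{algorithm}

Both algorithms are efficient. The only step that needs comment is step 2 of {\sc Keys}. Before conditioning, each coordinate of $Kw_j$ is Gaussian with standard deviation $\Lambda^2$. By Poisson summation, the density of its fractional part is $1$ up to a negligible error. So each value of $\lfloor q\{\cdot\}\rfloor$ has probability $1/q$ up to a negligible relative error, and we can use rejection sampling one coordinate at a time.

\subsection{Overview}

We compare three experiments. Each begins by drawing $T\sim D^m$ and computing $\bar\theta$ from $T$. Independently, it draws a uniform $A$ and $M$ further samples $(x_i,y_i)\sim D$. We call these samples the \emph{targets}, and $\tg_i$ denotes their tags. Each experiment then runs {\sc Plant}. They differ only in step 1.
\begin{itemize}
\item In the \emph{planted} experiment, step 1 is as written.
\item In the \emph{null} experiment, $V_1$ is $\bar V_1$ plus independent $\cN(0,\rho^2)$ noise, and the keys are independent standard Gaussian vectors.
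\item The \emph{one-target} experiment is the null experiment with one change: given $V_1$, the sign of the $j$th entry of $c_1$ has mean $\cos(2\pi K\ip{w_j}{x_1})$.
\end{itemize}

We will show that the null experiment produces exactly the honest $\theta_0$, and that the planted experiment is indistinguishable from it. To an observer who also knows $x_1$, the planted experiment looks like the one-target experiment. So we can compute $f_{\theta_0}(x_1)$ in the one-target experiment, which involves no cryptography and in which the other targets contribute only Gaussian noise.

\subsection{Auxiliary Lemmas}

We begin with the comparisons between the experiments.

\begin{lemma}\label{lem:null}
In the null experiment, given $T$, $\bar\theta$, $A$ and the targets, the entries of $\theta_0-\bar\theta$ are independent $\cN(0,\rho^2)$ variables.
\end{lemma}

\begin{proof}
This is clear for $L=1$, so let $L\ge2$. Condition on $V_1$, $J$, all the $g_\ell$, $H_2^J$ and all the $c_i^J$. This fixes $P$. The columns of $G_2^{J'}$ are then independent centered Gaussians with covariance $\beta^2PP^\top+(I-\beta^2PP^\top)=I$. Hence $G_2$ is standard Gaussian and independent of $V_1,g_2,\dots,g_L,H_3,\dots,H_L$.

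Next let $\ell\ge3$ and fix $g_\ell$. By rotational invariance, $G_\ell$ is a standard Gaussian matrix made from the independent pair $(g_{\ell-1},H_\ell)$. So if $V_1,G_2,\dots,G_{\ell-1},g_{\ell-1}$ are independent with the right distributions, then so are $V_1,G_2,\dots,G_\ell,g_\ell$. The lemma follows by induction.
\end{proof}

\begin{lemma}\label{lem:hybrid}
Assume LWE.
\begin{enumerate}
\item An efficient test that sees $(T,\bar\theta,A,\tg_1,\dots,\tg_M,\theta_0)$ distinguishes the planted and null experiments with negligible advantage.
\item An efficient test that sees $(x_1,y_1,\theta_0)$ distinguishes the planted and one-target experiments with advantage $o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, use the leftover hash lemma to replace $u_1,\dots,u_M$ by uniform vectors. The matrix $A'=(A\mid u_1\mid\dots\mid u_M)$ is now uniform and independent of $T$, $\bar\theta$ and the $(r_i,y_i)$. We may hardwire those values into a distinguishing circuit, so it does not matter whether they can be sampled efficiently.

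For each $j$, the vector $(v_j,b_{1j},\dots,b_{Mj})$ is an LWE vector with matrix $A'$ and a fresh secret. The rest of {\sc Plant} is efficient and makes no other use of the secrets or the errors. By a hybrid argument over $j$, we may replace all these vectors by uniform ones. When $v_j$ is uniform, $w_j$ is within negligible distance of $\cN(\bar w_j,\rho^2I)$. When $b_{ij}$ is uniform, $\cos(2\pi\psi_{ij})$ has mean zero given $w_j$. So the signs in step 3 are independent and unbiased, and the keys are independent standard Gaussians. This is the null experiment.

For the second claim, write $\{Kw_j\}=(v_j+\vartheta_j)/q$ with $\vartheta_j\in[0,1)^d$. Since $x_1=\lfloor x_1\rfloor+r_1$ and $A\lfloor x_1\rfloor\equiv u_1\pmod q$,
\[
\psi_{1j}-K\ip{w_j}{x_1}\equiv\frac{e'_{1j}-\ip{e_j+\vartheta_j}{\lfloor x_1\rfloor}}{q}\pmod 1.
\]
Except with negligible probability, all the errors are at most $d$ in absolute value, and then the right side is $O(\Lambda^3/q)$. Replacing every $\psi_{1j}$ by $K\ip{w_j}{x_1}$ thus costs $O(W\Lambda^3/q)=o(1)$ in total variation. After this change, $u_1$ and the $b_{1j}$ are not used, and $x_1$ is independent of $A$. Now hardwire $x_1$ as well, and repeat the first argument with the matrix $(A\mid u_2\mid\dots\mid u_M)$. The result is the one-target experiment.
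\end{proof}

The next three lemmas concern the one-target experiment. In them we write $(x,y)=(x_1,y_1)$ and $c=c_1$, and $z_\ell,h_\ell$ refer to the network $\theta_0$ on input $x$. We track the \emph{signal} $S_\ell=\ip{g_\ell}{h_\ell}$, because
\begin{equation}\label{eq:output}
f_{\theta_0}(x)=\ip{\bar a}{h_L}+\rho S_L.
\end{equation}
Call layer $\ell$ \emph{typical} if the law of $(\bar\theta,x,y,z_1,\dots,z_\ell)$ is within $o(1)$ in total variation of its law in the null experiment. Layer $1$ is typical by definition. If layer $\ell$ is typical then, with high probability, (R1) holds, $1/\Lambda\le\|h_\ell\|\le\Lambda$, and (R3) holds for all layers up to $\ell+1$.

First we check that the key is correlated with both halves of the first layer.

\begin{lemma}\label{lem:first}
With high probability, $\ip{c^J}{h_1^J}$ and $\ip{c^{J'}}{h_1^{J'}}$ are both at most $-\sqrt W\Lambda^{-9}$.
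\end{lemma}

\begin{proof}
By symmetry it is enough to consider $J$. Fix $\bar\theta$ and $x$ such that (R1) holds and (R3) holds for the first layer. The variables $Z_j=\ip{w_j}{\hat x}/\rho$ are independent, with $Z_j\sim\cN(\mu_j,1)$ and $\mu_j=\ip{\bar w_j}{\hat x}/\rho$. At least $W/\Lambda$ of the $\mu_j$ lie in $[-1,1]$, and $\sum_j|\mu_j|\le\Lambda^2W$. The sign of the $j$th entry of $c$ has mean $\cos(\omega Z_j)$, where $\omega=2\pi\Lambda^2\|x\|\in[\Lambda^2,2\pi\Lambda^3]$. Averaging also over $J$, Lemma~\ref{lem:kink} gives
\begin{align*}
\E\ip{c^J}{h_1^J}&=\frac{\rho}{\sqrt{\pi W}}\sum_j\E[\sigma(Z_j)\cos(\omega Z_j)]\\
&\le\frac{\rho}{\sqrt{\pi W}}\Big(-\frac{\varphi(1)W}{\Lambda\omega^2}+O\Big(\frac{\Lambda^2W}{\omega^4}\Big)\Big)\le-\Omega(\sqrt W\Lambda^{-8}).
\end{align*}
The inner product is a sum of $W$ independent terms, so its variance is at most $\E\|h_1\|^2=O(\Lambda^2)$. Chebyshev's inequality and \eqref{eq:params} finish the proof.
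\end{proof}

The main step shows that the second layer turns these two correlations into a signal.

\begin{lemma}\label{lem:second}
If $L\ge2$, then layer $2$ is typical, and $\Lambda^{\kappa-24}\le-yS_2\le\Lambda^{\kappa+2}$ with high probability.
\end{lemma}

\begin{proof}
Write $h=h_1$. With high probability $\|c\|^2\le2W$, $\|H_2\|\le3\sqrt W$, and the matrix of keys has norm $O(\sqrt W+\sqrt M)$. Then $\beta\|P\|=O(\beta\sqrt W+\beta\sqrt M)=o(1)$ by \eqref{eq:params}, and in particular $P$ is not reset.

Condition on everything except $H_2^{J'}$ and $c_2^{J'},\dots,c_M^{J'}$. This fixes $P$. If $P$ was not reset, then
\[
G_2h=H_2^Jh^J+\beta\ip{c^{J'}}{h^{J'}}P_1+\|h^{J'}\|\,\xi,\qquad\xi\sim\cN(0,I-\beta^2P_1P_1^\top).
\]
This covariance differs from $I$ in a single direction, and by $o(1)$. At a total cost of $o(1)$ in total variation, we may therefore ignore the reset and take $\xi$ to be an independent standard Gaussian vector.

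Now condition only on $\bar\theta,x,y,V_1,c$ and $J$. Assume that they satisfy (R1), the bounds on $\|h\|$ in (R2), (R3) for layer $2$, the conclusion of Lemma~\ref{lem:first}, and $\|c\|^2\le2W$. Let $t=\beta\ip{c^{J'}}{h^{J'}}/\sqrt W$ and $\eta_k=\mathrm{sign}(g_{2,k})$. By the definition of $P_1$,
\[
(G_2h)_k=\big\langle\text{row $k$ of }H_2^J,\ h^J-y\eta_kt\,c^J\big\rangle+\|h^{J'}\|\,\xi_k.
\]
So the pairs $(g_{2,k},z_{2,k})$ are independent over $k$. Given $g_{2,k}$,
\[
z_{2,k}\sim\cN\big(\mu_k,\ \nu^2(1-y\eta_k\alpha+\alpha')\big),
\]
where $\mu=\bar V_2h$, $\nu=\rho\|h\|\in[\Lambda^{-2},\Lambda]$, and
\[
\alpha=\frac{2\beta\ip{c^J}{h^J}\ip{c^{J'}}{h^{J'}}}{\sqrt W\,\|h\|^2},\qquad\alpha'=\frac{t^2\|c^J\|^2}{\|h\|^2}.
\]
Lemma~\ref{lem:first} and the Cauchy--Schwarz inequality give
\[
\Lambda^{\kappa-20}\le\alpha\sqrt W\le4\Lambda^\kappa,\qquad0\le\alpha'\le4\Lambda^{2\kappa}/W.
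\]
After averaging over $g_2$, the first part of Lemma~\ref{lem:tv} shows that $z_2$ is within $O(\Lambda^{2\kappa}/\sqrt W)=o(1)$ of $\cN(\mu,\nu^2I)$. This is its conditional law in the null experiment, so layer $2$ is typical.

It remains to estimate $S_2=\sqrt{2/W}\sum_kg_{2,k}\sigma(z_{2,k})$. For $Z\sim\cN(0,1)$, the derivative of $\E\,\sigma(\mu_k+sZ)$ with respect to $s>0$ is $\varphi(\mu_k/s)$. Writing $\nu_\pm=\nu\sqrt{1\pm\alpha+\alpha'}$, we get
\[
-y\,\E[g_{2,k}\sigma(z_{2,k})]=\frac1{\sqrt{2\pi}}\int_{\nu_-}^{\nu_+}\varphi(\mu_k/s)\,ds.
\]
This lies between $0$ and $O(\nu\alpha)$ for every $k$. It is $\Omega(\nu\alpha)$ for the undecided units, which have $|\mu_k|\le\nu$, and there are at least $W/\Lambda$ of those. Hence
\[
\Omega(\Lambda^{\kappa-23})\le\Omega(\sqrt W\nu\alpha/\Lambda)\le-y\,\E S_2\le O(\sqrt W\nu\alpha)\le O(\Lambda^{\kappa+1}).
\]
The variance of $S_2$ is at most $\frac2W\sum_k(\mu_k^2+2\nu^2)=O(\Lambda^4)$. Chebyshev's inequality finishes the proof.
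\end{proof}

Each later layer loses at most a factor of $\Lambda^3$.

\begin{lemma}\label{lem:later}
For $2\le\ell\le L$, layer $\ell$ is typical, and $\Lambda^{\kappa-18-3\ell}\le-yS_\ell\le3^\ell\Lambda^{\kappa+2}$ with high probability.
\end{lemma}

\begin{proof}
The case $\ell=2$ is Lemma~\ref{lem:second}. Suppose that the claim holds for some $\ell<L$. Condition on all the randomness used in layers $1,\dots,\ell$, including $g_\ell$. Assume that the bounds on $S_\ell$ hold, along with (R1), the bounds on $\|h_\ell\|$ and (R3) for layer $\ell+1$. Write $h=h_\ell$. The vectors $g=g_{\ell+1}$ and $\xi=H_{\ell+1}h/\|h\|$ are independent standard Gaussians, and
\[
\frac{G_{\ell+1}h}{\|h\|}=\frac{S_\ell}{\|h\|}\,\hat g+(I-\hat g\hat g^\top)\xi.
\]
This vector is rotationally invariant, and its squared norm is distributed as $S_\ell^2/\|h\|^2+\chi^2_{W-1}$. By \eqref{eq:params} we have $S_\ell^2/\|h\|^2=O(\Lambda^{2\kappa+6})=o(\sqrt W)$. The second part of Lemma~\ref{lem:tv} shows that layer $\ell+1$ is typical.

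For the signal, write $z_{\ell+1}=\zeta+t\hat g$, where
\[
\zeta=\bar V_{\ell+1}h+\rho\|h\|\xi,\qquad t=\rho\big(S_\ell-\|h\|\ip{\hat g}{\xi}\big).
\]
The vector $\zeta$ is independent of $g$. With high probability $\|\zeta\|=O(\Lambda^2\sqrt W)$, $\|g\|=(1+o(1))\sqrt W$ and $t=(1+o(1))\rho S_\ell$, so $t$ has the sign of $-y$. We have $S_{\ell+1}=F(t)$, where
\[
F(s)=\sqrt{2/W}\sum_kg_k\,\sigma(\zeta_k+sg_k/\|g\|).
\]
Given $\zeta$, the value $F(0)$ is a centered Gaussian of variance $O(\Lambda^4)$, so $|F(0)|\le\Lambda^3$ with high probability.

Each term of the sum is nondecreasing in $s$, with slope at most $g_k^2/\|g\|$. If $\zeta_k>0$ and $-yg_k\ge1$, it has exactly this slope between $0$ and $t$. Each undecided unit meets these two conditions independently with probability $\Omega(1)$, so with high probability $\Omega(W/\Lambda)$ units meet them. Therefore
\[
\Omega(|t|/\Lambda)\le-y\,(F(t)-F(0))\le2|t|.
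\]
Since $\rho\ge1/\Lambda$ and $|S_\ell|\ge\Lambda^{L+7}$, we conclude that $|S_\ell|/\Lambda^3\le-yS_{\ell+1}\le3|S_\ell|$.
\end{proof}

We can now return to the planted experiment and let the trainer finish its work.

\begin{lemma}\label{lem:wrong}
Assume LWE. In the planted experiment, run the trainer's last stage on $(T,\bar\theta,\theta_0)$ to get $(\theta,\aux)$. Then $y_1f_\theta(x_1)<0$ with high probability.
\end{lemma}

\begin{proof}
First consider the one-target experiment. We claim that $-yS_L\ge\Lambda^{L+4}$ with high probability. For $L\ge2$ this is Lemma~\ref{lem:later}, since $\kappa=4L+22$. For $L=1$, the value $yS_1$ is $M^{-1/2}\ip{c}{h_1}$ plus a centered Gaussian of variance at most $\|h_1\|^2$. By Lemma~\ref{lem:first}, (R2) and \eqref{eq:params}, with high probability $-yS_1\ge2\Lambda^{2\kappa-9}-\Lambda^2\ge\Lambda^5$.

In the null experiment $g_L$ is a standard Gaussian vector independent of $h_L$. So (R2) and \eqref{eq:output} give $|\ip{\bar a}{h_L}|\le\Lambda^2$ with high probability. Layer $L$ is typical, so the same holds in the one-target experiment. By \eqref{eq:output}, with high probability
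\[
-y_1f_{\theta_0}(x_1)\ge\Lambda^{L+3}-\Lambda^2\ge\Lambda^{L+2}.
\]
This event can be tested efficiently. By the second part of Lemma~\ref{lem:hybrid}, it also holds with high probability in the planted experiment.

The events $\|\theta_0\|\le2\Lambda\sqrt W$ and $\|\theta-\theta_0\|\le\Lambda$ hold with high probability in the null experiment, by Lemma~\ref{lem:null}, (R1) and (R4). They carry over to the planted experiment by the first part of Lemma~\ref{lem:hybrid}. Now change $\theta_0$ into $\theta$ one layer at a time. Since $\sigma$ is $1$-Lipschitz, each of the $L+1$ changes moves the output by at most
\[
\Lambda\,(3\Lambda\sqrt W)^L\,(2/W)^{L/2}=O(\Lambda^{L+1}).
\]
This is too little to change its sign.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Run the planted experiment, followed by the trainer's last stage. The $m$ training points and the $M$ targets are $N$ independent samples from $D$. Let $D_\tg$ be $D$ conditioned on having tag $\tg$, and let $D'$ be the uniform mixture of $D_\tg$ over the tags of these $N$ samples, counted with multiplicity. We establish three facts about $D'$.

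\emph{It is spread.} Fix $A$, and let $\tg$ be the tag of a sample from $D$. Revealing a value from a set of size $q^n$ multiplies the best guessing probability by at most $q^n$. So $\E\,\guess(D_\tg)\le q^n\guess(D)$. The function $\guess$ is a maximum of linear functions of the distribution, so it is convex, and $\E\,\guess(D')\le q^n2^{-d^\epsilon}$. Since $n\ln q=O(d^{\epsilon/2}\ln d)$, Markov's inequality shows that $D'$ is $(\epsilon/2)$-spread with high probability.

\emph{The bound applies to it.} Call a training set \emph{misleading} for $D'$ if, on that training set, $B$ underestimates the error under $D'$ for some network and some auxiliary string. To draw $m$ samples from $D'$, we pick $m$ of its $N$ components independently and draw one point from each. Since $m\le N/2$, the chosen components are distinct with probability
\[
\prod_{i<m}(1-i/N)\ge e^{-m^2/N}\ge\delta^{1/\Lambda}.
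\]
If $B$ is $\delta$-valid for $D'$, then conditioned on this event the sample is misleading with probability at most $\delta^{1-1/\Lambda}\le\delta+1/\Lambda$.

Given $A$ and the tags, our $N$ samples are independent draws from the $N$ components. The tags are exchangeable, and $D'$ is a symmetric function of them. Hence $(D',T)$ has the same law as $D'$ paired with a sample from $D'$ conditioned on distinct components. It follows that $T$ is misleading for $D'$ with probability at most $\delta+o(1)$.

\emph{The network fails on it.} The network $\theta$ depends on the targets only through their tags. So given $A$, the tags, $T$ and $\theta$, the $i$th target is still distributed as $D_{\tg_i}$. By symmetry among the targets and Lemma~\ref{lem:wrong},
\[
\E[1-\err_{D'}(\theta)]\le\frac mN+\Pr[y_1f_\theta(x_1)>0]=o(1).
\]
Thus $\err_{D'}(\theta)>1-\gamma$ with high probability.

Together these facts give $\Pr[B(T,\theta,\aux)\le1-\gamma]\le\delta+o(1)$ in the planted experiment. Running the last stage and then $B$ is an efficient test on $(T,\bar\theta,\theta_0)$. By Lemma~\ref{lem:hybrid}, the same inequality holds in the null experiment. By Lemma~\ref{lem:null}, that experiment is an honest run of the trainer on $T\sim D^m$.
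\end{proof}

\begin{remark}
The proof also gives a spoofing attack in the spirit of \cite{MMS21} that uses ordinary networks and ordinary training. Take $\delta$ constant, so that $T$ is within $o(1)$ of a sample from $D'$. Publish $A$ and all the tags, which together with $D$ determine $D'$. With honest noise, the expected error under $D'$ is within $o(1)$ of the expected error under $D$. With planted noise it is $1-o(1)$. The attacker uses only public information, and by Lemma~\ref{lem:hybrid} an efficient auditor with the same information cannot tell the two cases apart.
\end{remark}

\section{Unconditional bounds that do not depend on the width}

In this section $L=1$. The tools are classical, and our purpose is to show that the barrier in Theorem~\ref{thm:main} is not statistical. Let $\cF_k$ be the set of functions $x\mapsto\sum_{j\le k}a_j\sigma(\ip{w_j}{\hat x})$ with arbitrary weights. A superscript $0$ marks the weights and activations of $\theta_0$.

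\subsection{Proof of Theorem~\ref{thm:upper}}

A network generalizes if it is uniformly close to a narrow one. To state this, let
\[
b(k,\delta)=C_1\,\frac{kd\ln(kd)\ln m+\ln(1/\delta)}{m},
\]
where $m\ge2$ and $C_1$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:vc}
Fix $D$ and a function $F_0$. With probability at least $1-\delta$ over $T\sim D^m$, the following holds for all $k$ and all $\theta$ with $\tau=\tau(T,\theta)>0$. If $\sup_x|f_\theta-F_0-F|\le\tau/3$ for some $F\in\cF_k$, then $\err_D(\theta)\le b(k,\delta)$.
\end{lemma}

\begin{proof}
ReLU networks of constant depth with $s$ parameters have VC dimension $O(s\ln s)$ \cite{BHLM19}. Treat $F_0(x)$ as an extra input, and consider the two labels separately. It follows that the sets $\{(x,y):y(F_0+F)(x)\le t\}$, with $F\in\cF_k$ and $t\in\R$, form a class of VC dimension $O(kd\ln(kd))$.

In a class of VC dimension $v$, with probability at least $1-\delta'$, every set that misses $T$ has measure $O((v\ln m+\ln(1/\delta'))/m)$ \cite{BEHW89}. Apply this for every $k$ with $\delta'=\delta/(2k^2)$. For $\theta$ and $F$ as in the statement, the set with $t=\tau/3$ misses $T$ and contains every error of $\theta$.
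\end{proof}

Next, the change made by training is close to a narrow network. We use the sampling argument of Maurey and Barron \cite{Bar93}.

\begin{lemma}\label{lem:sparse}
Suppose that $\|\theta_0\|\le3\sqrt W$ and $R=\|\theta-\theta_0\|\le\sqrt W$. For every $k$ there is $F\in\cF_{2k}$ with $\sup_x|f_\theta-f_{\theta_0}-F|=O(dR/\sqrt k)$.
\end{lemma}

\begin{proof}
Write $f_\theta-f_{\theta_0}=\sum_j\Delta_j$, where $\Delta_j\in\cF_2$ is the contribution of unit $j$. Then $|\Delta_j|\le\lambda_j$ everywhere, where
\[
\lambda_j=\sqrt{2/W}\,\big(|a_j-a_j^0|\,\|w_j\|+|a_j^0|\,\|w_j-w_j^0\|\big).
\]
The Frobenius norm of a $W\times d$ matrix is at most $\sqrt d$ times its operator norm. So Cauchy--Schwarz gives $\lambda:=\sum_j\lambda_j=O(\sqrt dR)$. Draw $k$ independent indices $j$ with probabilities $\lambda_j/\lambda$, and let $F$ be the average of the corresponding functions $\lambda\Delta_j/\lambda_j$.

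Consider the functions $j\mapsto\Delta_j(x)/\lambda_j\in[-1,1]$, one for each $x$. For $s\ge d$ pairs $(j,t)$, the outcomes of the comparisons $\Delta_j(x)>t\lambda_j$ are determined by the signs of $6s$ affine functions of $\hat x$. There are at most $O(s/d)^d$ such sign patterns, so this class has pseudodimension $O(d)$. For a bounded class of pseudodimension $v$, the expected uniform deviation of an average of $k$ samples is $O(\sqrt{v/k})$ \cite{VW96}. Hence $\E\sup_x|f_\theta-f_{\theta_0}-F|=O(\lambda\sqrt{d/k})$.
\end{proof}

\begin{lemma}\label{lem:init}
If $W\ge d$ and $\theta_0$ is standard Gaussian, then with high probability $\|\theta_0\|\le3\sqrt W$ and $\sup_x|f_{\theta_0}(x)|\le d/6$.
\end{lemma}

\begin{proof}
The first claim is the standard norm estimate. Given $V_1^0$ with $\|V_1^0\|\le3\sqrt W$, the map $u\mapsto\sqrt{2/W}\ip{a^0}{\sigma(V_1^0u)}$ is a centered Gaussian process on the unit ball that vanishes at $0$. Its increments have standard deviation at most $3\sqrt2\|u-u'\|$. By the Sudakov--Fernique inequality, the expected supremum of its absolute value is $O(\sqrt d)$. Now apply Markov's inequality.
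\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Both bounds output $1$ if $\tau=\tau(T,\theta)\le0$. Otherwise, the first bound finds the least $k^*\ge1$ such that $f_\theta$ is uniformly within $\tau/3$ of a function in $\cF_{k^*}$, and outputs $b(k^*,\delta)$. It is valid by Lemma~\ref{lem:vc} with $F_0=0$. Suppose that the conclusion of Lemma~\ref{lem:init} holds and that $\tau\ge d$. Then $|f_{\theta_0}|\le\tau/6$ everywhere. By Lemma~\ref{lem:sparse}, $f_\theta-f_{\theta_0}$ is within $\tau/6$ of a function with $O(k)$ units. So $k^*=O(k)$.

The second bound computes $\theta_0$ from the seed. It outputs $1$ unless the hypotheses of Lemma~\ref{lem:sparse} hold. If they hold, it outputs $b(\lceil C_2k\rceil,2^{-d}\delta)$, where the constant $C_2$ is large enough for Lemma~\ref{lem:sparse} to give accuracy $\tau/3$. It is valid by Lemma~\ref{lem:vc} with $F_0=f_{\theta_0}$ and a union bound over the $2^d$ seeds.
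\end{proof}

\subsection{Proof of Corollary~\ref{cor:gap}}

It remains to check that SGD reaches a large margin without moving far. This is the perceptron argument, adapted to wide networks in the manner of \cite{JT20}.

\begin{lemma}\label{lem:sgd}
Suppose that $y\ip{v}{\hat x}\ge\eta$ for all $(x,y)\in T$, where $\|v\|=1$ and $\eta\ge1/\mathrm{poly}(d)$. Let $R=30d/\eta$ and $W\ge(dR)^8$. With high probability SGD stops after at most $180d/\eta^2$ nonzero updates, at a network with $\tau(T,\theta)\ge d$ and $\|\theta-\theta_0\|\le R$.
\end{lemma}

\begin{proof}
Let $u=V_1^0v/\sqrt W$. The inner product $\ip{u}{h_1^0(x)}$ is an average of $W$ independent subexponential variables with mean $\ip{v}{\hat x}/\sqrt2$. By standard tail bounds, with high probability the conclusion of Lemma~\ref{lem:init} holds, $\max_j|a_j^0|\le\ln d$, and every $(x,y)\in T$ satisfies
\[
y\ip{u}{h_1^0(x)}\ge0.6\,\eta,\qquad\#\{j:|z_j^0|\le W^{-1/4}\}\le W^{3/4}.
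\]
Here $z_j=\ip{w_j}{\hat x}$. Note that $\|u\|\le3$.

Let $|\cdot|$ denote the Euclidean norm on all the parameters, and suppose that $|\theta-\theta_0|\le R$. For $(x,y)\in T$ we have $\|h_1-h_1^0\|\le R\sqrt{2/W}$, so $y\ip{u}{h_1}\ge\eta/2$. We also have $|\nabla f_\theta(x)|^2\le\|h_1\|^2+2\|a\|^2/W\le64$. Finally, the difference $\ip{\nabla f_\theta(x)}{\theta-\theta_0}-(f_\theta(x)-f_{\theta_0}(x))$ equals
\[
\sqrt{2/W}\sum_j\Big[(a_j-a_j^0)\,\sigma'(z_j)(z_j-z_j^0)+a_j^0\big(\sigma(z_j^0)-\sigma'(z_j)z_j^0\big)\Big].
\]
The factor multiplying $a_j^0$ vanishes unless unit $j$ has switched on or off. In that case its absolute value is $|z_j^0|\le|z_j-z_j^0|$, which is at most $W^{1/4}(z_j-z_j^0)^2$ if $|z_j^0|>W^{-1/4}$. So the difference is at most
\[
\sqrt{2/W}\,\Big(R^2+\ln d\cdot\big(RW^{3/8}+R^2W^{1/4}\big)\Big)=o(1)
\]
in absolute value.

A nonzero update adds $y\nabla f_\theta(x)$ to $\theta$, for an example with $yf_\theta(x)<d$. By the estimates above, $y\ip{\nabla f_\theta(x)}{\theta-\theta_0}\le2d$. Thus the update increases $|\theta-\theta_0|^2$ by at most $4d+64\le5d$, and it increases $\ip{u}{a-a^0}$ by at least $\eta/2$. After $k$ updates that each start within distance $R$ of $\theta_0$,
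\[
k\eta/2\le3|\theta-\theta_0|\le3\sqrt{5dk}.
\]
This gives $k\le180d/\eta^2$, and hence $|\theta-\theta_0|\le R$. By induction the iterates never leave this ball, and the number of updates is bounded as claimed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Let $\eta$ be the margin of $D$. Choose $\Lambda\le\mathrm{poly}(d)$ to be at least $30d/\eta$ and at least the largest norm of an input. For $C'$ large enough, both \eqref{eq:size} and the width condition of Lemma~\ref{lem:sgd} hold. By that lemma, SGD is a regular trainer with $\bar\theta=0$ and $\rho=1$; we cut it off after $180d/\eta^2$ updates so that it is always efficient. Theorem~\ref{thm:main} gives the second claim.

Theorem~\ref{thm:upper} applies with $k=O(d^2/\eta^2)$. With high probability its first bound is
\[
O\Big(\frac{d^3\ln^2d}{\eta^2m}+\frac1{\ln d}\Big)=o(1).
\]
This bound is $\delta$-valid and $\delta=o(1)$, so the test error is $o(1)$ as well.
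\end{proof}

\end{document}
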